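# The pre-log of broadcast with feedback and Gaussian marginals can be anything from one to two

Claude

*Autonomous unpublished manuscript*

*Abstract*—With jointly Gaussian noises, the pre-log of the two-user scalar broadcast channel with feedback is either one or two. We ask what happens when the two noises are dependent in some other way. Suppose that they are memoryless, have finite variance, and share an independent Gaussian interferer with distinct nonzero gains. We then find the capacity region to within a constant, and the pre-log exactly. The pre-log is the infimum of the $p$ for which the law of the interferer-free noise combination, taken modulo one and suitably reweighted, convolves $L^p$ into $L^{p'}$. We also show that every closed convex set between the time-sharing triangle and the unit square is the pre-log region for some joint law of two uncorrelated standard Gaussian noises.

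## I. INTRODUCTION

Without feedback, the capacity region of a broadcast channel does not depend on how its two noises are coupled. With feedback, the coupling can matter even to first order. Using the Ozarow–Leung scheme [1], Wigger and Gastpar [2] showed that anti-correlated Gaussian noises raise the pre-log from one to two. Gastpar, Lapidoth, Steinberg, and Wigger [3] then settled the pre-log for all jointly Gaussian pairs. It is two when the noises are proportional but unequal, and one otherwise. Intermediate values arise in [3] only when the channel changes with the power. Extensions to more receivers, again with jointly Gaussian noises, appear in [3], [4].

These results do not reveal which feature of the dependence produces the gain. The motivation given in [2] is an interferer that reaches the receivers with opposite signs. Adding independent Gaussian receiver noise to it destroys the gain. What does any other receiver noise do? And if each receiver is to see exactly an AWGN channel, must the pre-log be one or two?

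We answer both questions. Under a conditional-entropy condition, which holds in the interferer model, the capacity region is within a constant of a slice of the Gray–Wyner region of the noises (Theorem 1). For nonzero interferer gains, the pre-log is an $L^p$-improving exponent in the sense of harmonic analysis (Theorem 2). For example, a Salem measure of dimension $s$ gives pre-log $2-s$. With uncorrelated standard Gaussian marginals, the only restrictions on the pre-log region are convexity and the single-user capacities (Theorem 3). We do not obtain a formula valid for every joint law.

Our scheme describes past noise through a common message. This idea is due to Dueck [5], and its lossy form to Shayevitz and Wigger [6]. The new step is to make one antenna act, at bounded cost, like the two separate inputs of Dueck's channel. The converse uses an auxiliary receiver, in the spirit of [7]. The link between information inequalities and hypercontractivity comes from [8], [9]. We need a version with an additive constant, which brings in the reweighting.

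## II. THE MODEL

At time $t$, Receiver $k$ observes
$$Y_{k,t}=X_t+Z_{k,t},\qquad k\in\{1,2\}.$$
The pairs $Z_t=(Z_{1,t},Z_{2,t})$ are iid copies of a pair $Z=(Z_1,Z_2)$. Throughout, each $Z_k$ has mean zero, variance at most one, and finite differential entropy. The joint law is otherwise arbitrary and need not have a density.

The messages $M=(M_1,M_2)$ are uniform, independent of each other and of the noise, and have rates $R_1,R_2$. The input $X_t$ is a function of $M$ and all past outputs, subject to $\sum_{t=1}^n\mathsf E X_t^2\le nP$. Receiver $k$ decodes $M_k$ from $Y_k^n$. The capacity region $\mathcal C(P)$ is the closure of the set of rate pairs attainable with vanishing error probability. Logarithms are binary, and $c(P)=\frac12\log(1+P)$.

*Definition 1:* The *pre-log region* $\mathcal D$ is the Hausdorff limit of $\mathcal C(P)/c(P)$ as $P\to\infty$, when it exists. The *pre-log* is $\kappa=\max_{d\in\mathcal D}(d_1+d_2)$.

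Theorems 1 and 2 use the following condition.

**(H)** For some $\theta\in\mathbb R$, the variable $N=\theta Z_1+(1-\theta)Z_2$ satisfies $h(Z_1-Z_2\mid N)>-\infty$.

It holds for every jointly Gaussian pair with $Z_1\ne Z_2$: choose $N$ uncorrelated with $Z_1-Z_2$. It also holds in the *interferer model*
$$Z_k=a_kW+N_k,\tag{1}$$
where $a_1,a_2$ are distinct and nonzero, and $W$ is standard Gaussian and independent of the arbitrarily distributed pair $(N_1,N_2)$. There $\theta=a_2/(a_2-a_1)\notin\{0,1\}$ removes $W$ from $N$.

## III. THE MAIN RESULTS

*Definition 2:* For $c\ge0$, let $\mathcal B(c)$ be the closure of the set of nonnegative pairs $r$ such that, for some random variable $U$,
$$r_1\le I(U;Z_1),\qquad r_2\le I(U;Z_2),\qquad I(U;Z)\le c.$$
For $\lambda\in[0,1]^2$, let
$$\Phi_Z(\lambda)=\sup_{U:\,I(U;Z)<\infty}\big[\lambda_1I(U;Z_1)+\lambda_2I(U;Z_2)-I(U;Z)\big].$$

For discrete sources, $\mathcal B(c)$ corresponds to a slice of the Gray–Wyner region [10], written in the coordinates of [11]. We use three elementary properties.

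(P1) By time sharing, $\mathcal B(c)$ is convex and $\mathcal B(c)/c$ shrinks as $c$ grows. Hence $\mathcal B(c)/c$ converges to a compact convex set $\mathcal B_\infty\subseteq[0,1]^2$.

(P2) If $r\in\mathcal B(c)$ and $\rho_1,\rho_2\ge0$, then $r+\rho\in\mathcal B(c+\rho_1+\rho_2)$. To see this, append to $U$ a quantization of $Z_k$, revealed according to an independent coin. This raises $I(U;Z_k)$ and $I(U;Z)$ by the same amount. That amount can be chosen freely because $Z_k$ has no atoms.

(P3) With $\sigma(\lambda)=\max_{d\in\mathcal B_\infty}\lambda\cdot d$,
$$\sigma(\lambda)<1\ \Longrightarrow\ \Phi_Z(\lambda)<\infty\ \Longrightarrow\ \sigma(\lambda)\le1.$$
Indeed, $\sigma(\lambda)<1$ gives $\lambda\cdot r\le c$ on $\mathcal B(c)$ for all large $c$. In the other direction, $\lambda\cdot r\le c+\Phi_Z(\lambda)$ always holds on $\mathcal B(c)$.

Our converse holds for every coupling.

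*Lemma 1:* Let $\gamma_k=\frac12\log(4\pi e)-h(Z_k)$, which is half a bit if $Z_k$ is standard Gaussian. Then
$$\mathcal C(P)\subseteq\mathcal B(c(P))+[0,\gamma_1]\times[0,\gamma_2].$$

*Theorem 1:* Assume (H), and let
$$\gamma_0=c\big(\theta^2+(1-\theta)^2\big)+\tfrac12\log(12\pi e)-h(Z_1-Z_2\mid N).$$
Then for every $P$,
$$\mathcal B\big((c(P)-\gamma_0)^+\big)\subseteq\mathcal C(P).$$
Consequently, by (P1), Lemma 1 is tight to within $\gamma_0+\gamma_k$ bits for user $k$, and $\mathcal D=\mathcal B_\infty$.

In model (1) the gap is bounded in terms of $a_1,a_2$ alone. Some hypothesis like (H) is needed: if $Z_1=Z_2$, then $\mathcal B(c)=[0,c]^2$ although the pre-log is one.

We next evaluate the pre-log. Let $\nu$ be the law of $N$ modulo one, a measure on the circle $\mathbb T=\mathbb R/\mathbb Z$. Norms and convolutions of functions on $\mathbb T$ refer to Lebesgue measure.

*Definition 3:* A pair $\lambda\in(0,1]^2$ is *admissible* if there is a weight $w>0$ with $\log w\in L^1(\nu)$ such that
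$$\int (F*G)\,w\,d\nu\le\|F\|_{1/\lambda_1}\|G\|_{1/\lambda_2}\quad\text{for all Borel }F,G\ge0.\tag{2}$$

*Theorem 2:* If (H) holds with $\theta\notin\{0,1\}$, then
$$\mathcal D=\{d\ge0:\ \lambda\cdot d\le1\text{ for all admissible }\lambda\}.$$
With $1/p+1/p'=1$, the pre-log is
$$\kappa=\inf\big\{p\ge1:\ F\mapsto (w\nu)*F\text{ is bounded from }L^p\text{ to }L^{p'}\text{ for some }w\text{ with }\log w\in L^1(\nu)\big\}.$$

The weight cannot be omitted. If $\nu$ has density proportional to $|x|^{-1/2}$, the reciprocal of the density is a weight showing $\kappa=1$. Without a weight, short intervals would force $p\ge4/3$.

*Corollary 1:* Under the assumptions of Theorem 2:

(a) If $\nu$ gives positive mass to a set of Hausdorff dimension $s$, then $(1,1-s)$ and $(1-s,1)$ lie in $\mathcal D$. In particular, an atom gives $\kappa=2$.

(b) Suppose in addition that $0<s<1$ and that, for every $\alpha<s$, we have $\nu(I)=O(|I|^\alpha)$ for arcs $I$ and $\hat\nu(m)=O(|m|^{-\alpha/2})$. Then
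$$\mathcal D=\{d\in[0,1]^2:d_1+d_2\le2-s\}.$$

(c) There is an absolutely continuous $\nu$ with $\kappa=2$.

Up to a translation, every $\nu$ occurs in model (1): take $N_1=N_2$. Measures as in (b) exist for every $s\in(0,1)$ by [12, Theorem 2]. The middle-thirds Cantor measure convolves $L^p$ into $L^2$ for some $p<2$ [13], so it gives $2-\log_32\le\kappa<2$. The jointly Gaussian dichotomy reflects the fact that a Gaussian $N$ is either constant or has a bounded density.

Finally, we determine which regions occur when both marginal channels are exactly AWGN. Condition (H) is not imposed here.

*Theorem 3:* A set is the pre-log region for some joint law of two standard Gaussian noises if and only if it is a closed convex subset of $[0,1]^2$ containing $(0,0)$, $(1,0)$, and $(0,1)$. The noises can always be chosen uncorrelated. In particular, every $\kappa\in[1,2]$ occurs.

Theorem 1 is proved in Section V, and the other statements of this section in the Appendix.

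## IV. SOME EXTENSIONS

### A. Limited Feedback

For anti-correlated Gaussian noises, one feedback link is as good as two [2]. We now show that this can fail even when the pre-log is two. Define the information bottleneck function [14]
$$\beta(c)=\sup\{I(U;Z_2):\ U-Z_1-Z_2,\ I(U;Z_1)\le c\}.$$

*Theorem 4:* Suppose that $Z_1$ is independent of $N$ for some $\theta$, which implies (H). If only $Y_1$ is fed back, the sum capacity $C_1(P)$ satisfies
$$-2\gamma_0\le C_1(P)-c(P)-\beta(c(P))\le\gamma_1+\gamma_2.$$

The proof is in Appendix E. As an example, let $Z_1$ be Gaussian and let $Z_2=-Z_1+EN'$. Here $N'$ is Gaussian, $E$ is a bit with $\Pr(E=0)=q\in(0,1)$, and $Z_1,E,N'$ are independent. With both links, Corollary 1(a) gives pre-log two.

With one link the pre-log is $1+q$. Indeed, for $U-Z_1-Z_2$, the quantity $I(U;Z_2)$ is within one bit of
$$I(U;Z_2\mid E)=qI(U;Z_1)+(1-q)I(U;N'-Z_1),$$
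and the last information is at most $I(Z_1;N'-Z_1)<\infty$.

### B. Interference Channel

Let $Y_k=X_1+X_2+Z_k$, where Transmitter $k$ knows only $M_k$ and has power $P$. Suppose that the only feedback link goes from Receiver 1 to Transmitter 1. Under the assumption of Theorem 4, its bounds hold for this channel too, with the upper bound increased by two bits (Appendix E).

## V. ENCODING SCHEME AND ANALYSIS

The input has two layers. A weak layer carries new data. A strong layer, decoded by both receivers, describes the previous block. The following lemma is a continuous-alphabet version of a special case of the scheme in [6].

*Lemma 2:* Let $V_1,V_2,Z$ be independent, and let $S$ be a function of $(V_1,V_2)$ with $P_S=\mathsf ES^2<\infty$. Let $K$ be a function of $(V_1,V_2,Z)$, and let $\tilde U-K-(V_1,V_2,Z)$ be a Markov chain with
$$I(\tilde U;K)<c(P)-c(P_S).$$
Then $\mathcal C(P)$ contains every nonnegative pair with $R_k\le I(V_k;S+Z_k,\tilde U)$ for $k=1,2$.

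*Proof:* It suffices to treat rates that are zero or strictly below these bounds. Choose $P'<P$ and $R',R_0$ with
$$I(\tilde U;K)<R'<R_0<c(P')-c(P_S).$$
Use $L$ blocks of length $n$, the last carrying dummy data. For each block, draw independent iid codebooks: $2^{nR_k}$ words $V_k^n$, $2^{nR_0}$ words $\tilde U^n$, and $2^{nR_0}$ Gaussian words $X_0^n$ of variance $P'-P_S$. The new data select $V_1^n,V_2^n$. The description index of the previous block (initially a constant) selects $X_0^n$. The input is $X_0^n+S^n$.

After the block, the encoder computes $K^n$ from the feedback. It scans the words $\tilde U^n$ and accepts each with probability $\min(1,2^{\imath-nR'})$, where $\imath$ is the information density of the word with $K^n$. The description index is that of the first accepted word.

Given $K^n$, the measure $\min(2^{nR'},2^\imath)\,dP_{\tilde U^n}$ is dominated by $P_{\tilde U^n|K^n}$. Its mass $\mu$ tends to one in probability, by the law of large numbers. The accepted word is distributed as this measure normalized, and the probability that no word is accepted is at most $\exp(-\mu2^{n(R_0-R')})$. Hence $(V_1^n,V_2^n,Z^n,\tilde U^n)$ approaches the desired iid law in total variation.

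With iid Gaussian codebooks of power $Q$, nearest-neighbor decoding achieves all rates below $c(Q/Q')$ against independent iid noise of second moment at most $Q'$ [15]. Since $\mathsf E(S+Z_k)^2\le1+P_S$, each receiver therefore recovers all description indices. For each data block, Receiver $k$ then knows $(S^n+Z_k^n,\tilde U^n)$.

It looks for the word $V_k^n$ whose information density with this pair exceeds $n(R_k+\epsilon)$. For small $\epsilon$, the true word passes with probability tending to one. Every other word is independent of the pair and passes with probability at most $2^{-n(R_k+\epsilon)}$.

Let the encoder fall silent if its total energy would exceed $nLP$, an event of vanishing probability. Finally, fix a good realization of the codebooks and coins, and let $L\to\infty$. ∎

### A. Analysis: Proof of Theorem 1

Let $V_1,V_2$ be standard Gaussian, and put
$$S=\theta V_1+(1-\theta)V_2,\qquad T=V_2-V_1.$$
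Then
$$S+Z_k=V_k+\tilde Z_k,\qquad\text{where }\tilde Z=\big(Z_1+(1-\theta)T,\ Z_2-\theta T\big).\tag{3}$$
Each receiver thus has its own input, and the cross-talk has become part of the noise. The cross-talk leaves $N$ unchanged: $\tilde Z$ is in linear bijection with $(N,\,Z_1-Z_2+T)$. Since $\operatorname{Var}(Z_1-Z_2+T)\le6$,
$$I(T;\tilde Z)=I(T;Z_1-Z_2+T\mid N)\le\tfrac12\log(12\pi e)-h(Z_1-Z_2\mid N)=\gamma_0-c(P_S).$$

Take any $U$ with $I(U;Z)<c(P)-\gamma_0$, with $(U,Z)$ independent of $(V_1,V_2)$. Set $K=\tilde Z$, and draw $\tilde U$ afresh from the conditional law of $(U,T)$ given $\tilde Z$. (Describing the true $T$ would cost infinite rate.) The pair $(\tilde U,\tilde Z)$ has the law of $((U,T),\tilde Z)$, so
$$I(\tilde U;K)=I(T;\tilde Z)+I(U;Z)<c(P)-c(P_S).$$
By (3) and $h(V_k)\ge h(Z_k)$,
$$I(V_k;S+Z_k,\tilde U)\ge h(V_k)-h(\tilde Z_k\mid\tilde U)=h(V_k)-h(Z_k\mid U)\ge I(U;Z_k).$$
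Lemma 2 now gives the theorem. The case $I(U;Z)=c(P)-\gamma_0$ follows by time sharing and closure. ∎

## APPENDIX

### A. Proof of Lemma 1

Introduce $Y_{0,t}=X_t+G_t$, where the $G_t$ are iid standard Gaussian, independent of the messages and noises, and not fed back. Put
$$U_t=(M,Z^{t-1},Y_0^n),\qquad n\rho_k=I(M_k;Y_0^n).$$
The input is a function of $(M,Z^n)$, the messages are independent, and $Z_t$ is independent of $(M,Z^{t-1})$. Therefore
$$nc(P)\ge I(M,Z^n;Y_0^n)\ge n(\rho_1+\rho_2)+\sum_tI(U_t;Z_t).\tag{4}$$

By Fano's inequality, $n(R_k-o(1))\le n\rho_k+I(M_k;Y_k^n\mid Y_0^n)$. To bound the last term, note first that
$$h(Y_k^n\mid Y_0^n)\le\sum_th(Z_{k,t}-G_t)\le\tfrac n2\log(4\pi e).$$
Next, $U_t$ determines $X_t$ and $Y_k^{t-1}$, so
$$h(Y_k^n\mid Y_0^n,M_k)\ge\sum_th(Z_{k,t}\mid U_t)=nh(Z_k)-\sum_tI(U_t;Z_{k,t}).$$
Let $Q$ be a uniform time index and $U=(Q,U_Q)$. Then
$$R_k-o(1)\le\rho_k+I(U;Z_{k,Q})+\gamma_k,$$
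while (4) gives $\rho_1+\rho_2+I(U;Z_Q)\le c(P)$. Property (P2) finishes the proof. ∎

### B. Proof of Theorem 2

We show that $\lambda\in(0,1]^2$ is admissible if and only if $\Phi_Z(\lambda)<\infty$.

This suffices, by Theorem 1 and (P3). Indeed, $\mathcal B_\infty$ is convex, is closed under decreasing coordinates, and contains both unit vectors. So any nonnegative $d\notin\mathcal B_\infty$ satisfies $\sigma(\lambda)<1<\lambda\cdot d$ for some $\lambda\in(0,1)^2$. The formula for $\kappa$ follows from $\sigma(1/p,1/p)=\kappa/p$ and the duality of $L^p$ and $L^{p'}$, since constants can be absorbed into $w$.

Let $\Theta_1=\theta Z_1$ and $\Theta_2=(1-\theta)Z_2$, both modulo one. Then $\bar N=\Theta_1+\Theta_2$ has law $\nu$. The discarded integer parts have finite variance, hence finite entropy. Thus, uniformly in $U$,
$$I(U;Z_k)=-h(\Theta_k\mid U)+O(1).\tag{5}$$
Moreover $\theta Z_1=\theta N+\theta(1-\theta)(Z_1-Z_2)$, so (H) gives $h(\Theta_1\mid\bar N)\ge h(\Theta_1\mid N)>-\infty$.

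*Admissibility implies finiteness.* Let $I(U;Z)<\infty$, and let $f_u,g_u$ be the conditional densities of $\Theta_1,\Theta_2$ given $U=u$. By (2), the function
$$f_u(x)^{\lambda_1}g_u(y-x)^{\lambda_2}w(y)$$
has integral at most one with respect to $dx\,\nu(dy)$. Apply the Donsker–Varadhan inequality to the conditional law of $(\Theta_1,\bar N)$ with this reference measure, and average over $u$:
$$-\lambda_1h(\Theta_1\mid U)-\lambda_2h(\Theta_2\mid U)+\int\log w\,d\nu\le I(U;\Theta_1,\bar N)-h(\Theta_1\mid\bar N).$$
Since $I(U;\Theta_1,\bar N)\le I(U;Z)$, (5) gives $\Phi_Z(\lambda)<\infty$.

*Finiteness implies admissibility.* Let $\mathcal K$ be the set of finite convex combinations
$$\chi=\sum_j\pi_j\,f_j^{\lambda_1}*g_j^{\lambda_2},$$
where $f_j,g_j$ are positive continuous probability densities on $\mathbb T$. For such a $\chi$, draw $U=(J,\tau)$, with $\tau\in\mathbb T$, from the following conditional density given $Z$:
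$$\frac{\pi_j\,f_j(\Theta_1-\tau)^{\lambda_1}\,g_j(\Theta_2+\tau)^{\lambda_2}}{\chi(\bar N)}.$$
Bound $I(U;Z)$ by the divergence from the reference law $\pi_j\,d\tau$, and then use Gibbs' inequality:
$$\begin{aligned}I(U;Z)+\int\log\chi\,d\nu&\le\lambda_1\mathsf E\log f_J(\Theta_1-\tau)+\lambda_2\mathsf E\log g_J(\Theta_2+\tau)\\&\le-\lambda_1h(\Theta_1\mid U)-\lambda_2h(\Theta_2\mid U).\end{aligned}$$
By (5) and $\Phi_Z(\lambda)<\infty$, the number $\ell=\sup_{\chi\in\mathcal K}\int\ln\chi\,d\nu$ is finite.

We obtain the weight by the argument used for log-optimal portfolios [16]. Let $\chi_m$ be a maximizing sequence. Since $(\chi_m+\chi_l)/2\in\mathcal K$,
$$\int\ln\cosh\frac{\ln\chi_m-\ln\chi_l}{2}\,d\nu\le\ell-\frac12\int(\ln\chi_m+\ln\chi_l)\,d\nu\longrightarrow0.$$
For every $\epsilon>0$ we have $|x|\le\epsilon+C_\epsilon\ln\cosh(x/2)$. Hence $\ln\chi_m$ converges in $L^1(\nu)$ to some $\ln\chi_*$, whose integral is $\ell$.

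Fix $\chi\in\mathcal K$ and $\epsilon\in(0,\frac12)$. The map $x\mapsto\ln((1-\epsilon)e^x+\epsilon\chi)$ is 1-Lipschitz, so passing to the limit gives $\int\ln((1-\epsilon)\chi_*+\epsilon\chi)\,d\nu\le\ell$. Equivalently,
$$\int\epsilon^{-1}\ln\big(1+\epsilon(\chi/\chi_*-1)\big)\,d\nu\le0.$$
The integrand is at least $-2$. Letting $\epsilon\downarrow0$, Fatou's lemma yields $\int\chi/\chi_*\,d\nu\le1$.

Thus $w=1/\chi_*$ satisfies (2) for positive continuous $F,G$. Bounded $F,G\ge0$ are $L^1$ limits of uniformly bounded positive continuous functions. The norms then converge and the convolutions converge uniformly, so (2) persists. Monotone convergence gives the general case. ∎

### C. Proof of Corollary 1

(a) Let $\lambda$ be admissible with weight $w$, and let $s'>s$. The given set has positive $w\nu$-measure. It also has arbitrarily fine covers by dyadic arcs with $\sum|I|^{s'}\le1$. Hence, for infinitely many $j$, some union $E_j$ of at most $2^{js'}$ arcs of length $2^{-j}$ has $w\nu$-measure at least $j^{-2}$.

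Let $F$ and $G$ be the indicators of $[0,2^{-j}]$ and of the difference set $E_j-[0,2^{-j}]$. Then $F*G=2^{-j}$ on $E_j$, and (2) gives
$$j^{-2}2^{-j}\le2^{-j\lambda_1}\big(2\cdot2^{-j(1-s')}\big)^{\lambda_2}.$$
So $\lambda_1+(1-s)\lambda_2\le1$. The second point follows by exchanging $F$ and $G$.

(b) We use Tomas's interpolation argument [17]. Split $\nu$ smoothly into pieces $\nu_j$ with frequencies of order $2^j$. The hypotheses give $\|\nu_j\|_\infty=O(2^{j(1-\alpha)})$ and $\|\hat\nu_j\|_\infty=O(2^{-j\alpha/2})$. These bound the $L^1\to L^\infty$ and $L^2\to L^2$ norms of convolution with $\nu_j$. By the Riesz–Thorin theorem, its $L^p\to L^{p'}$ norm is $O(2^{j((2-\alpha)/p-1)})$ for $1\le p\le 2$. This is summable when $p>2-\alpha$. Hence $\kappa\le2-s$, and (a) supplies the corner points.

(c) Let $\nu$ be the mixture of the uniform laws on $[0,2^{-j}]$, $j\ge1$, with weights $1/(j(j+1))$. Suppose that $\lambda$ is admissible and $\delta=\lambda_1+\lambda_2-1>0$. The test functions of (a), with $E_j=[0,2^{-j}]$, show that the Lebesgue average of $w$ over $E_j$ is at most $2j(j+1)2^{-j\delta}$. Jensen's inequality then gives $\int\log w\,d\nu=-\infty$, a contradiction. So $(1,1)\in\mathcal D$. ∎

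### D. Proof of Theorem 3

Necessity follows from time sharing and the single-user capacity $c(P)$. For sufficiency, let $\mathcal D_0$ be the target set. We build a coupling of two bit sequences adapted to $\mathcal D_0$ and then place it in the digits of two Gaussian variables.

**Step 1: A pair of rare bits.** Fix a rational $d\in(0,1)^2$ and a large $n$ with $nd_1,nd_2$ integers. Let $a,b$ be bits with
$$\mathsf Ea=\alpha_1=2^{-nd_1},\qquad\mathsf Eb=\alpha_2=2^{-nd_2},\qquad\operatorname{Cov}(a,b)=2^{-n}.$$
The product $ab$ equals one with probability $q=2^{-n}+\alpha_1\alpha_2$. Thus
$$H(ab)\le q(n+2),\qquad I(ab;a)\ge qnd_1,\qquad I(ab;b)\ge qnd_2.\tag{6}$$

We claim that if $\lambda\in(0,1)^2$ and $\lambda\cdot d<1$, then for all large $n$,
$$\mathsf E[F(a)G(b)]\le\|F(a)\|_{1/\lambda_1}\|G(b)\|_{1/\lambda_2}\quad\text{for all }F,G\ge0.\tag{7}$$
If $\lambda_1+\lambda_2\le1$, this is Hölder's inequality. Otherwise normalize both norms to one. Put $\delta=\max(1-\mathsf EF,1-\mathsf EG)\in[0,1]$ and $\Delta F=F(1)-F(0)$. Then
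$$\mathsf E[FG]=\mathsf EF\,\mathsf EG+2^{-n}\Delta F\Delta G\le1-\delta+2^{-n}|\Delta F\Delta G|.\tag{8}$$

Write $F=f^{\lambda_1}$, so that $\mathsf Ef(a)=1$, and let $\psi(t)=\lambda_1t+1-\lambda_1-t^{\lambda_1}$. There is an $\eta\in(0,1]$, depending only on $\lambda$, such that $\psi(t)\ge\eta(t-1)^2$ on $[0,2]$ and $\psi(t)\ge\eta t$ on $[2,\infty)$, and likewise with $\lambda_2$. For $t=f(1)$ we have
$$\alpha_1\psi(t)\le\mathsf E\psi(f(a))=1-\mathsf EF\le\delta.$$
Set $x_k=\delta/(\eta\alpha_k)$. There are two cases.

- If $t\le2$, then $|f(0)-1|\le|t-1|$, and so $|\Delta F|\le2|t-1|\le2\min(1,\sqrt{x_1})$.
- If $t>2$, then $0\le\Delta F\le t^{\lambda_1}\le\min(x_1,x_1^{\lambda_1})$.

The same applies to $G$. Combining the cases and using $\delta^{\lambda_1+\lambda_2}\le\delta$,
$$|\Delta F\Delta G|\le\max\big(4\sqrt{x_1x_2},\,2x_1,\,2x_2,\,x_1^{\lambda_1}x_2^{\lambda_2}\big)\le4\delta\eta^{-2}\,2^{n\max(d_1,d_2,\lambda\cdot d)}.$$
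For large $n$ this is at most $2^n\delta$, and (8) proves the claim.

Now encode $a$ as a string of $nd_1$ bits, which is all ones if $a=1$ and uniform over the other strings if $a=0$. Encode $b$ likewise by $nd_2$ bits, with independent randomness. Each string is uniformly distributed. We call the two strings a *cell*. By conditional Jensen, (7) extends to functions of the strings. Taking $F^{1/\lambda_1}$ and $G^{1/\lambda_2}$ to be the likelihood ratios given $U=u$, the Donsker–Varadhan inequality gives $\Phi_{\rm cell}(\lambda)=0$.

**Step 2: Two bit sequences.** Let $d^{(1)},d^{(2)},\dots$ list the rational interior points of $\mathcal D_0$, each infinitely often. Let $\lambda^{(1)},\lambda^{(2)},\dots$ list the rational $\lambda\in(0,1)^2$ with $\max_{d\in\mathcal D_0}\lambda\cdot d<1$.

At stage $i$, choose $n_i\ge i$ so that (7) holds for $d^{(i)}$ and each of $\lambda^{(1)},\dots,\lambda^{(i)}$. Take $m_i=\lceil1/q_i\rceil$ cells with these parameters, all cells being independent. Concatenating over the stages gives two sequences $A$ and $B$, each consisting of iid fair bits.

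The functional $\Phi$ is subadditive over independent cells $(A_j,B_j)$. Indeed, with $U_j=(U,A^{j-1},B^{j-1})$, the chain rule gives
$$I(U;A)\le\sum_jI(U_j;A_j),\quad I(U;B)\le\sum_jI(U_j;B_j),\quad I(U;A,B)=\sum_jI(U_j;A_j,B_j).$$
At $\lambda^{(l)}$, only the finitely many cells before stage $l$ contribute. Hence
$$\Phi_{(A,B)}(\lambda^{(l)})<\infty\quad\text{for every }l.\tag{9}$$

**Step 3: Gaussian marginals.** Expand numbers in $[0,1)$ in the mixed radix $(2,b_1,2,b_2,\dots)$, where $b_j=2^{j+1}$. Call the binary digits *bits* and the others *guards*.

Let $\Xi_1$ have $A$ as its odd-numbered bits, and let $\Xi_2$ have $B$ as its even-numbered bits. All remaining bits are fair, and the $j$-th guards are uniform on $\{0,\dots,b_j-2\}$. These remaining digits are independent of each other and of $(A,B)$. Denote those of $\Xi_k$ by $\Omega_k$. Each $\Xi_k$ has density at most $\prod_j(1-1/b_j)^{-1}\le2$.

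Put $Z_k'=\Xi_k-J_k$, where, given $(\Xi_1,\Xi_2)$, the $J_k$ are independent Bernoulli variables with means $\Xi_k$. Then $Z_1',Z_2'$ are centered and uncorrelated. Their densities $\varphi_1,\varphi_2$ are supported in $[-1,1]$ and bounded by $2$. The standard Gaussian density $\varphi$ exceeds $1/5$ on that interval, so $(10\varphi-\varphi_k)/9$ is a centered probability density.

Let $E$ be an independent bit with $\Pr(E=1)=1/10$. If $E=1$, set $Z=Z'$. Otherwise draw $Z_1,Z_2$ independently from these residual densities. Then $Z_1,Z_2$ are standard Gaussian and uncorrelated.

**Step 4: Converse.** Let $U$ be generated from $Z$. Then $I(U;Z_k)\le1+I(U;Z_k\mid E)$ and $I(U;Z)\ge I(U;Z\mid E)$. Conditionally on $E=0$, independence gives $I(U;Z_1)+I(U;Z_2)\le I(U;Z)$. Conditionally on $E=1$, the independence of $\Omega_1$, $\Omega_2$, and $(A,B)$ gives
$$\begin{aligned}I(U;Z_1)&\le I(U;A)+I(U;\Omega_1\mid A,B)+1,\\I(U;Z_2)&\le I(U;B)+I(U;\Omega_2\mid A,B,\Omega_1)+1,\\I(U;Z)&\ge I(U;A,B)+I(U;\Omega_1,\Omega_2\mid A,B).\end{aligned}$$
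Thus $\Phi_Z\le\Phi_{(A,B)}+4$ on $[0,1]^2$. By (9) and (P3), $\mathcal B_\infty\subseteq\mathcal D_0$. By Lemma 1, $\mathcal C(P)/c(P)$ eventually lies in any given neighborhood of $\mathcal D_0$.

**Step 5: Achievability.** Fix a stage $i$, and let $U$ list the products $ab$ of its cells. It is a function of the first $m$ bits $A^m,B^m$ for some $m$.

Let $V_1,V_2$ be uniform on $\{0,1\}^m$. Let $S\in[0,1)$ have $V_1$ in its first $m$ odd-numbered bits, $V_2$ in its first $m$ even-numbered bits, and zeros elsewhere. When $E=1$, the guards absorb all carries between bits. The fractional parts of $S+Z_1$ and $S+Z_2$ therefore reveal $V_1\oplus A^m$ and $V_2\oplus B^m$, respectively. Also,
$$I(V_1;V_1\oplus A^m,U)=I(U;A^m),$$
and similarly for Receiver 2.

Let $\tilde U=U$ if $E=1$ and an independent event of probability $\xi$ occurs. Otherwise let $\tilde U$ be blank. Take $K=Z$, and put $x=\xi m_iq_in_i/10$. By (6),
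$$I(\tilde U;K)\le H(\tilde U)\le1+x(1+2/n_i),\qquad I(V_k;S+Z_k,\tilde U)\ge xd^{(i)}_k.$$
Suppose $c(P)>2$. For large $i$ we can choose $\xi$ so that $x(1+2/n_i)=c(P)-2$. Since $c(P_S)\le\frac12$, Lemma 2 gives $xd^{(i)}\in\mathcal C(P)$. Each rational interior point recurs with $n_i\to\infty$, so
$$(c(P)-2)\,\mathcal D_0\subseteq\mathcal C(P).$$
Together with Step 4, this shows that the pre-log region exists and equals $\mathcal D_0$. ∎

### E. Proofs for Section IV

With feedback of $Y_1$ only, the input does not depend on the second noise sequence. In Appendix A we then have the Markov chain $U_t-Z_{1,t}-Z_{2,t}$. Adding the two rate bounds there gives the upper bound of Theorem 4.

For the lower bound, note that $\theta\neq1$, because $Z_1$ is independent of $N$. Take $U-Z_1-Z_2$ in Section V-A. Then $(U,T,Z_1)$ is independent of $N$, and $\tilde Z$ is in bijection with $(\tilde Z_1,N)$. So the conditional law of $(U,T)$ given $\tilde Z$ depends only on $\tilde Z_1$. We may therefore take
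$$K=\tilde Z_1=Y_1-X_0-V_1,$$
which the encoder knows. Refining $U$ with information about $Z_1$, as in (P2), we achieve the sum rate $c'+\beta(c')$ for $c'=(c(P)-\gamma_0)^+$. Since $\beta(c)\le c$ and $\beta(c)/c$ is nonincreasing, $\beta$ is 1-Lipschitz. The lower bound follows.

On the interference channel, Transmitter 1 sends $X_0+\theta V_1$ and Transmitter 2 sends $(1-\theta)V_2$. Computing $K$ does not require $V_2$, so the same rates are achieved. Conversely, merging the transmitters gives a broadcast channel with power at most $4P$, and $c(4P)\le c(P)+1$. ∎
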